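\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\Mod}{\mathcal{M}}

\title{Sharp Minimax Bounds for Payment Estimation\\ in Aggregated Insurance Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

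\begin{abstract}
Bladt and Christiansen (2026) estimate state-specific cumulative insurance payments from portfolio totals. We determine the largest factor by which any estimator, even one that sees individual micro states, can lower the asymptotic worst-case mean squared error. The worst case is over micro models whose payments stay within a given envelope of their macro-level mean, under independent observation windows and positivity. For every window distribution, the factor is the squared norm of a maximal operator. Its sharp upper bound is $4$ under pure right-censoring and $2+\sqrt5$ when policies leave observation in the order in which they enter. Over general windows it is unbounded. We also find the exact asymptotic minimax risk under pure right-censoring and, for a constant macro state, under general windows.
\end{abstract}

\section{Introduction}\label{sec:intro}

Health and disability benefits depend on far more detail than the few states of a contract. \citet{BC2026} model this detail by latent micro states and project the payments onto the observed macro states. They estimate the projected payment function by dividing, at each age, the total payment by the number of policies exposed, and they prove consistency and asymptotic normality under delayed entry and right-censoring.

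Their estimator ignores which policy received which payment. This can be costly. A policy with persistently high benefits contributes the same error at every age at which it is observed, so long observation windows may receive too much weight. An insurer who considers collecting individual histories, or fitting a micro model, would like to know how much can be gained.

We answer this question for the asymptotic worst-case mean squared error of a cumulative payment. The worst case is over all micro models whose payments stay within a given envelope of their macro-level mean. We keep the assumptions of independent windows and positivity. A competing estimator may use the individual micro states inside the windows, and may know the laws of the macro process and of the window. For every window law, we show that the largest possible improvement factor, over all macro processes and envelopes, equals the squared $L^2$ norm of an explicit maximal operator. With $\eta$ the infimum over ages of the probability of being under observation, this gives the following sharp bounds.
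\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{ll}
\hline
Observation windows & Largest improvement factor\\
\hline
right-censoring only & $4\cos^2\vartheta<4$, where $2(\pi-3\vartheta)\cot\vartheta=\log(1/\eta)$\\
exit in order of entry & $2+\sqrt5$ \quad (supremum over all $\eta$)\\
arbitrary & $1/\eta$\\
\hline
\end{tabular}
\end{center}
The second row covers studies in which all policies are observed during the same calendar period. In the first two rows, then, no method can divide the worst-case root mean squared error by more than $2.06$, however heavy the censoring. In the third, a simple reweighting can achieve an arbitrarily large gain. We also identify the minimax risk itself in two cases: right-censoring with any macro process, and any windows with a constant macro state.

Efficiency at a fixed model under right-censoring is well understood; see \citet{RR1992}, and \citet{BT2000} and \citet{Strawderman2000} for accumulated costs. Those bounds depend on the unknown dependence of payments over time, whereas we optimize over that dependence. For a constant macro state, the estimator of Bladt and Christiansen integrates the cross-sectional mean used for partially observed curves \citep{Kraus2015}. The closest worst-case analysis known to us is that of \citet{BA2019}, who compare unbiased linear weightings of a randomly truncated series under adversarial correlation. \citet{CVV2020} approximate the best linear weighting of randomly collected bounded data within a factor $\pi/2$, and \citet{AL2026} find minimax unbiased estimators of a bounded finite-population total. Our lower bounds apply to all estimators and allow a random macro state.

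On the analytic side, $4$ is the constant in the inequalities of Hardy and Doob. For the second row, the sharp inequality for the uncentred maximal function \citep{GMS1997,GK1998} would give $(1+\sqrt2)^2\approx5.83$. Our averaging intervals have monotone endpoints, as in the operators studied by \citet{HS1998}, and we show that this lowers the sharp constant to $2+\sqrt5\approx4.24$. We have not found that inequality in the literature.

Sections~\ref{sec:model} to~\ref{sec:est} describe the models, windows and estimators. The lower bound is in Section~\ref{sec:lower}, the improvement factors are in Section~\ref{sec:factor}, and the exact minimax risks are in Section~\ref{sec:exact}. Section~\ref{sec:example} evaluates two observation schemes. Auxiliary results, including the inequality with constant $2+\sqrt5$, are in the appendix.

\section{Micro-level payment models and the macro-level target}\label{sec:model}

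We use the model of \citet{BC2026}, with the estimation interval shifted to $(0,T]$. Time integrals without limits are over this interval. A policy is a c\`adl\`ag process $Z=(X,S)$ on $[0,T]$ with values in a finite set $\mathcal X\times\mathcal S$, where $X$ is the macro state and $S$ the micro state. No Markov property or moment condition on the number of jumps is imposed. Fix a macro state $i$ and write
\[
Y(s):=\1_{\{X(s-)=i\}},\qquad w(s):=\E[Y(s)].
\]
Let $\mu$ be a nonzero finite measure on $(0,T]$, called the \emph{envelope}, with total mass $|\mu|$. While $Y(s)=1$, the payment process $A$ satisfies
\[
\dd A(s)=r(s)\,\mu(\dd s),\qquad r(s):=r_{S(s-)}(s),
\]
with deterministic measurable functions $r_e$, $e\in\mathcal S$. Payments in other macro states play no role and are set to zero. The projected payment function $B_i$ has $\mu$-density $b(s):=\E[Y(s)r(s)]/w(s)$, and our target is
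\[
\theta:=B_i(T)-B_i(0)=\int b\,\dd\mu=\E\Big[\int r\,\dd\Gamma\Big],
\qquad \Gamma(\dd s):=\frac{Y(s)}{w(s)}\,\mu(\dd s).
\]

Given $\mu$ and the law of $X$, let $\Mod$ be the class of all choices of a finite set $\mathcal S$, a joint law of $(X,S)$ and functions $r_e$ such that
\begin{equation}\label{eq:class}
|r_e(s)-b(s)|\le1\quad\text{and}\quad|b(s)|\le1\qquad\text{for all }e,s.
\end{equation}
The first condition limits the heterogeneity within the macro state. The second keeps the error bounded when no policy is exposed. Every sojourn-payment model with micro payment functions $A_{(i,e)}$ of finite variation lies in such a class: take any $\mu\ge2\sum_e|\dd A_{(i,e)}|$.

\section{Observation windows and a maximal operator}\label{sec:window}

A policy is observed on a possibly empty window $I=(L,R]$, where $0\le L\le R\le T$. We write $\rho$ for the law of the window, $\|\cdot\|$ for the norm of $L^2(\rho)$, and
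\[
q(s):=\Prob(s\in I),\qquad \eta:=\inf_{0<s\le T}q(s).
\]
The following assumption holds throughout.

\begin{assumption}[Independence and positivity]\label{ass}
The window is independent of $Z$. Moreover, $\eta>0$ and $\inf_{0<s\le T}w(s)>0$.
\end{assumption}

We call the windows \emph{ordered} if, outside a $\rho$-null set, any two nonempty windows satisfy $(L-L')(R-R')\ge0$. If a study lasts $\delta$ years and a policy has age $\xi$ at its start, then $I=(\xi,\xi+\delta]\cap(0,T]$. These windows are ordered for every law of $\xi$.

For a function $g\ge0$ on $(0,T]$, put $g^*(I):=\sup_{s\in I}g(s)$, with $g^*(\emptyset):=0$. For nonnegative $f\in L^2(\rho)$, define
\begin{equation}\label{eq:M}
g_f(s):=\E[f(I)\mid s\in I],\qquad Mf:=g_f^*,\qquad
\kappa(\rho):=\sup_{f\ge0,\ \|f\|>0}\frac{\|Mf\|^2}{\|f\|^2}.
\end{equation}
Thus $Mf(I)$ is the largest average of $f$ over the observed portfolio at any age in $I$. The Cauchy--Schwarz inequality gives $g_f^2\le\|f\|^2/\eta$. Together with the choice $f=\1_{\{I\ne\emptyset\}}$, this shows that
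\begin{equation}\label{eq:trivial}
1\le\kappa(\rho)\le1/\eta.
\end{equation}

Let $\mathcal G$ be the set of nonnegative left-continuous step functions on $(0,T]$ with finitely many steps. Since $\1_{\{s\in I\}}=\1_{\{L<s\}}-\1_{\{R<s\}}$, each $g_f$ is left-continuous and has right limits, also at $0$. It is therefore a uniform limit of elements of $\mathcal G$. Left-continuity also gives
\begin{equation}\label{eq:finite}
M_{\mathcal T}f:=(g_f\1_{\mathcal T})^*\uparrow Mf
\end{equation}
as the finite set $\mathcal T$ increases to a countable dense subset of $(0,T]$.

\section{Estimators and worst-case risk}\label{sec:est}

There are $n$ independent and identically distributed policies, indexed by $p$. An estimator $\hat\theta$ may use $L^p$, $R^p$, the path of $Z^p$ on $[L^p,R^p)$, and the payments on $I^p$. It may also depend on $\mu$, $\rho$ and the law of $X$. The asymptotic minimax risk is
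\[
\Risk^*:=\liminf_{n\to\infty}\ \inf_{\hat\theta}\ \sup_{\Mod}\ n\,\E[(\hat\theta-\theta)^2].
\]

A \emph{weight process} is a bounded function $K(s)\ge0$, jointly measurable in $s$ and $(L,R,X|_{[L,R)})$, which vanishes unless $s\in I$ and $Y(s)=1$, and which satisfies
\begin{equation}\label{eq:weight}
\E[K(s)\mid X]=Y(s)/w(s),\qquad 0<s\le T.
\end{equation}
With $0/0:=0$, it defines the estimator
\[
\hat\theta_K:=\int\frac{\sum_{p}K^p(s)\,\dd A^p(s)}{\sum_{p}K^p(s)}.
\]
For $K_0(s):=\1_{\{s\in I\}}Y(s)/(q(s)w(s))$, the deterministic factors cancel. The result is the estimator $\mathbb B_i^{(n)}(T)-\mathbb B_i^{(n)}(0)$ of \citet{BC2026}, which we call the \emph{aggregate estimator}.

\begin{proposition}[Worst-case risk]\label{prop:risk}
For every weight process $K$,
\[
\lim_{n\to\infty}\sup_{\Mod}n\,\E[(\hat\theta_K-\theta)^2]=\Risk(K):=\E\Big[\Big(\int K\,\dd\mu\Big)^2\Big].
\]
\end{proposition}

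\begin{proof}
Put $\mathbb K:=n^{-1}\sum_pK^p$ and $\mathbb U:=n^{-1}\sum_pK^p(r^p-b)$. Independence of the window gives $\E[K(s)\mid Z]=\E[K(s)\mid X]$. By \eqref{eq:weight}, both $1-\mathbb K(s)$ and $\mathbb U(s)$ are then averages of bounded, centred, independent variables. Their $L^4(\Prob)$ norms are $O(n^{-1/2})$, uniformly in $s$ and over $\Mod$.

We have $\hat\theta_K-\theta=\int\mathbb D\,\dd\mu$, where $\mathbb D=\mathbb U/\mathbb K$ if $\mathbb K>0$ and $\mathbb D=-b$ otherwise. In both cases $|\mathbb D|\le1$ and $\mathbb D\mathbb K=\mathbb U$. Hence
\[
\mathbb D-\mathbb U=\mathbb U(1-\mathbb K)+\mathbb D(1-\mathbb K)^2
\]
has $L^2(\Prob)$ norm $O(1/n)$. By Minkowski's inequality, uniformly over $\Mod$,
\[
n\,\E[(\hat\theta_K-\theta)^2]=\E\Big[\Big(\int K(r-b)\,\dd\mu\Big)^2\Big]+O(n^{-1/2}).
\]
The leading term is at most $\Risk(K)$. Equality holds when $r$ is a fair sign that is constant in time and independent of $X$.
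\end{proof}

In particular, the aggregate estimator has asymptotic worst-case risk
\begin{equation}\label{eq:R0}
\Risk_0:=\Risk(K_0)=\E\big[\|\ell_\Gamma\|^2\big],
\qquad\text{where}\quad \ell_\nu(I):=\int_I\frac{\nu(\dd s)}{q(s)}.
\end{equation}
We want to know how large $\Risk_0/\Risk^*$ can be.

\section{Minimax lower bound}\label{sec:lower}

For a finite measure $\nu$ on $(0,T]$, define
\begin{equation}\label{eq:V}
\Phi(g,\nu):=2\int g\,\dd\nu-\|g^*\|^2,\qquad V(\nu):=\sup_{g\in\mathcal G}\Phi(g,\nu).
\end{equation}

\begin{theorem}[Lower bound]\label{th:lower}
Under Assumption~\ref{ass}, $\Risk^*\ge\E[V(\Gamma)]$. The bound remains true if $\Mod$ is restricted to models with two micro states.
\end{theorem}

The proof perturbs a symmetric two-state model in a direction $H$. The next proposition records what such a perturbation yields.

\begin{proposition}[Two-state perturbations]\label{prop:tilt}
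Let $S$ be a c\`adl\`ag process with values in $\{-1,1\}$, and let $H$ be a bounded random variable. Suppose that $(X,S,H)$ is independent of the window and that $\E[H\mid X]=\E[S(s-)\mid X]=0$ for all $s$. If $L$, $R$ and $Z|_{[L,R)}$ are measurable with respect to a $\sigma$-field $\mathcal O$, then
\[
\Risk^*\ge2a-J,\qquad a:=\E\Big[H\int S(s-)\,\Gamma(\dd s)\Big],\qquad J:=\E\big[\E[H\mid\mathcal O]^2\big].
\]
\end{proposition}

\begin{proof}
Take $\delta>0$ with $c:=1-\delta\|H\|_\infty>0$. For $|\tau|\le\delta$, let $\dd\Prob_\tau=(1+\tau H)\,\dd\Prob$ and $r_e\equiv ce$ for $e=\pm1$. The laws of $X$ and of the window do not change, and the window stays independent of $Z$. Moreover,
\[
b(s)=c\tau\,\E[HS(s-)Y(s)]/w(s),
\]
so $|b|\le1-c$. Thus \eqref{eq:class} holds and $\theta=ca\tau$.

On $\mathcal O$, the density of $\Prob_\tau$ is $1+\tau\E[H\mid\mathcal O]$, and its Fisher information is at most $J/c$. By Lemma~\ref{lem:vt} and the inequality $x^2/y\ge2x-y$, every estimator satisfies
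\[
\sup_{|\tau|\le\delta}n\,\E_\tau[(\hat\theta-\theta)^2]
\ge\frac{c^2a^2}{J/c+\pi^2/(n\delta^2)}
\ge2ca-\frac Jc-\frac{\pi^2}{n\delta^2}.
\]
Let $n\to\infty$ and then $\delta\to0$.
\end{proof}

We now shift the mean payment at age $s$ in proportion to $g(s)$. Micro states at ages with a small shift are made noisy copies of those at ages with a larger shift. A whole window then carries no more information than its single most informative age.

\begin{proof}[Proof of Theorem~\ref{th:lower}]
The set $\{(g,\|g^*\|^2):g\in\mathcal G\}$ is separable in $L^1(\mu)\times\mathbb R$, and $\Gamma\le\mu/\inf w$. Hence there are $g_1=0,g_2,g_3,\ldots$ in $\mathcal G$ such that $V(\Gamma)=\sup_k\Phi(g_k,\Gamma)$ for every path of $X$. Fix $N$, and let $g_X$ be the first maximizer of $\Phi(\cdot,\Gamma)$ among $g_1,\ldots,g_N$. By monotone convergence, it suffices to prove $\Risk^*\ge\E[\Phi(g_X,\Gamma)]$.

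Let $0=x_1<\dots<x_m$ be the values of $g_1,\ldots,g_N$. Independently of $X$ and the window, take independent signs $\eps_1,\chi_1,\ldots,\chi_{m-1}$ with $\E[\eps_1]=0$ and $\E[\chi_j]=x_j/x_{j+1}$. Put $\eps_{j+1}:=\eps_j\chi_j$. Each $\eps_j$ is a fair sign, and $(x_j\eps_j)_j$ is a martingale in the filtration of $(\eps_j)_j$. Define
\[
S(s-):=\eps_j\quad\text{if }g_X(s)=x_j,\qquad S(T):=S(T-),\qquad H:=x_m\eps_m.
\]
This determines a c\`adl\`ag process $S$, because $g_X\in\mathcal G$. Since $\E[H\eps_j]=x_j$, we obtain $a=\E[\int g_X\,\dd\Gamma]$.

Define the index $j^*$ by $x_{j^*}=g_X^*(I)$, and let $\mathcal O$ be generated by $X$, $L$, $R$ and $(\eps_1,\ldots,\eps_{j^*})$. The observed micro states are $\mathcal O$-measurable. As $j^*$ is a function of $(X,L,R)$, the martingale property gives $\E[H\mid\mathcal O]=x_{j^*}\eps_{j^*}$. Hence $J=\E[\|g_X^*\|^2]$, and Proposition~\ref{prop:tilt} completes the proof.
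\end{proof}

\section{Sharp improvement factors}\label{sec:factor}

The next two theorems are our main results. The first reduces the statistical question to the constant \eqref{eq:M}, and the second evaluates that constant.

\begin{theorem}[Largest possible improvement]\label{th:factor}
For every window law $\rho$ with $\eta>0$,
\[
\sup\frac{\Risk_0}{\Risk^*}=\kappa(\rho),
\]
where the supremum is over all envelopes $\mu$ and all laws of $X$ satisfying Assumption~\ref{ass}. It is unchanged if we require $X\equiv i$ and allow only competitors of the form $\hat\theta_K$.
\end{theorem}

\begin{theorem}[Sharp constants]\label{th:constants}
Let $\eta>0$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Suppose that $L=0$, and let $\vartheta\in(0,\pi/3]$ be the unique solution of
\[
2(\pi-3\vartheta)\cot\vartheta=\log(1/\eta).
\]
Then $\kappa(\rho)\le4\cos^2\vartheta$, with equality if $R$ has no atoms in $[0,T)$. The bound increases to $4$ as $\eta\downarrow0$.
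\item If the windows are ordered, then $\kappa(\rho)\le2+\sqrt5$. No smaller constant works for all laws of windows of the form $(\xi,\xi+T]\cap(0,T]$.
\item For each $\eta_0\in(0,1)$, the supremum of $\kappa(\rho)$ over all window laws with $\eta\ge\eta_0$ is $1/\eta_0$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{th:factor}]
Write $\kappa=\kappa(\rho)$. By Fubini's theorem,
\begin{equation}\label{eq:adjoint}
\int f\,\ell_\nu\,\dd\rho=\int g_f\,\dd\nu.
\end{equation}
Take $f=\ell_\nu$. The function $g_f/\kappa$ is a uniform limit of elements of $\mathcal G$, so
\[
V(\nu)\ge\Phi(g_f/\kappa,\nu)=\frac{2\|f\|^2}{\kappa}-\frac{\|Mf\|^2}{\kappa^2}\ge\frac{\|\ell_\nu\|^2}{\kappa}.
\]
Put $\nu=\Gamma$ and take expectations. Theorem~\ref{th:lower} and \eqref{eq:R0} give $\Risk^*\ge\Risk_0/\kappa>0$.

For the converse, let $X\equiv i$. Choose $f\ge0$ and a finite set $\mathcal T$ such that the bounded function $u:=M_{\mathcal T}f$ has $\|u\|>0$. On $\{u>0\}$, let $\sigma(I)$ be the first maximizer of $g_f$ in $I\cap\mathcal T$, and put $\sigma:=0$ elsewhere. Define an envelope supported on $\mathcal T$, and weights at its atoms, by
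\[
\mu(\{s\}):=\int u\,\1_{\{\sigma=s\}}\,\dd\rho,\qquad
K(s):=\frac{u(I)\,\1_{\{\sigma(I)=s\}}}{\mu(\{s\})}.
\]
At all other times, let $K=K_0$. Then $K$ is a weight process, and $\int K\,\dd\mu=u(I)$ almost surely. Hence $\Risk^*\le\Risk(K)=\|u\|^2$. On the other hand, \eqref{eq:adjoint} gives
\[
\|u\|^2=\int g_f\,\dd\mu=\int f\,\ell_\mu\,\dd\rho\le\|f\|\sqrt{\Risk_0}.
\]
Therefore $\Risk_0/\Risk(K)\ge\|M_{\mathcal T}f\|^2/\|f\|^2$. Now use \eqref{eq:finite} and take the supremum over $f$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:constants}]
(a) Here $\eta=\Prob(R=T)$. The left side of the equation for $\vartheta$ decreases strictly from $\infty$ to $0$ on $(0,\pi/3]$. This gives existence, uniqueness and the limit as $\eta\downarrow0$.

Let $f^\downarrow$ be the decreasing rearrangement of $f$ on $(0,1)$, and put $h(x):=x^{-1}\int_0^xf^\downarrow$. For $\lambda>0$, the set $\{Mf>\lambda\}$ is the union of the nested sets $\{R\ge s\}$ with $g_f(s)>\lambda$. If it is nonempty, its probability $x$ is at least $\eta$, and the mean of $f$ over it is at least $\lambda$. Thus $h(x)\ge\lambda$. Since $h$ is nonincreasing, $\rho(Mf>\lambda)$ is at most the length of $\{z\in(0,1):h(z\vee\eta)\ge\lambda\}$. It follows that
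\begin{equation}\label{eq:H1}
\|Mf\|^2\le\eta h(\eta)^2+\int_\eta^1h^2\,\dd x.
\end{equation}
Jensen's inequality on $(0,\eta)$ and the identity $(h+xh')^2=(xh^2)'+x^2h'^2$ give
\begin{equation}\label{eq:H2}
\|f\|^2\ge\eta h(\eta)^2+\int_\eta^1(h+xh')^2\,\dd x=h(1)^2+\int_\eta^1x^2h'^2\,\dd x.
\end{equation}

What remains is a Hardy inequality on a bounded interval; \citet{DGI2024} treat a version with other boundary terms. We use the classical Riccati substitution. Set
\[
\omega:=\tfrac12\tan\vartheta,\qquad \gamma:=\tfrac14+\omega^2=\frac1{4\cos^2\vartheta},\qquad
y(x):=\tfrac12+\omega\cot(\vartheta-\omega\log x).
\]
As $x$ runs from $\eta$ to $1$, the argument of the cotangent decreases from $\pi-2\vartheta$ to $\vartheta$. Hence $y$ is smooth and increasing on $[\eta,1]$, with
\[
y(\eta)=\gamma,\qquad y(1)=1,\qquad xy'=y^2-y+\gamma.
\]
Consequently $(xh'+yh)^2=x^2h'^2+(xyh^2)'-\gamma h^2$, and integration yields
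\begin{equation}\label{eq:H3}
h(1)^2+\int_\eta^1x^2h'^2\,\dd x-\gamma\Big(\eta h(\eta)^2+\int_\eta^1h^2\,\dd x\Big)=\int_\eta^1(xh'+yh)^2\,\dd x.
\end{equation}
Together, \eqref{eq:H1}--\eqref{eq:H3} prove $\kappa(\rho)\le1/\gamma$.

Suppose now that $R$ has no atoms in $[0,T)$. Take $h(x):=x^{-1/2}\sin(\vartheta-\omega\log x)$ on $[\eta,1]$, so that $xh'+yh=0$ and $(xh)'=(1-y)h\ge0$. Let $f$ equal $h(\eta)$ on $\{R=T\}$, and the value of $(xh)'$ at $x=q(R)$ on $\{R<T\}$. On the latter event, $q(R)$ is distributed according to Lebesgue measure on $(\eta,1)$. Hence $g_f(s)=h(q(s))$ and $Mf\ge h(q(R))$ almost surely. For these $f$ and $h$, the reverse of \eqref{eq:H1} holds, \eqref{eq:H2} is an equality, and \eqref{eq:H3} vanishes. So $\kappa(\rho)=1/\gamma$.

\medskip
(b) By \eqref{eq:finite}, it suffices to bound $\|M_{\mathcal T}f\|$. Replacing $f$ by its conditional mean given $I\cap\mathcal T$ preserves $M_{\mathcal T}f$ and does not increase $\|f\|$. Because the windows are ordered, the nonempty values of $I\cap\mathcal T$ with positive probability can be numbered $1,\ldots,N$ so that both their minima and their maxima are nondecreasing. Those containing a given $s\in\mathcal T$ then form an interval $Q_s\subset\{1,\ldots,N\}$ whose endpoints are nondecreasing in $s$. As $g_f(s)$ is the average of $f$ over $Q_s$, Lemma~\ref{lem:golden} gives the bound.

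For sharpness, fix $N>1$ and put $a:=(\sqrt5-1)/2$. Give probability $1/(2N-1)$ to the window $(0,T]$. Give density $1/(2N-1)$ in $x\in(1,N)$ to each of the families
\[
\big(0,\tfrac{T}{2x}\big]\qquad\text{and}\qquad\big(T-\tfrac{T}{2x},T\big].
\]
All these windows have the required form. Let $f=1$ on the full window and $f=(1-a)x^{-a}$ on the others. Then $g_f(T/2)=1$ and
\[
g_f\big(\tfrac T{2x}\big)=g_f\big(T-\tfrac T{2x}\big)=\frac1x\Big(1+\int_1^x(1-a)z^{-a}\,\dd z\Big)=x^{-a}.
\]
So $Mf\ge1$ on the full window and $Mf\ge x^{-a}$ on the others. As $N\to\infty$,
\[
\kappa(\rho)\ge\frac{1+2\int_1^Nx^{-2a}\,\dd x}{1+2(1-a)^2\int_1^Nx^{-2a}\,\dd x}
\longrightarrow\frac{2a+1}{2a^2-2a+1}=2+\sqrt5.
\]

\medskip
(c) The upper bound is \eqref{eq:trivial}. Let $I=(0,T]$ with probability $\eta_0$. Otherwise, let $I$ be a uniformly chosen cell of the partition of $(0,T]$ into $N$ equal intervals. For $f=\1_{\{I=(0,T]\}}$, we have $\|f\|^2=\eta_0$, while $Mf\equiv\eta_0/(\eta_0+(1-\eta_0)/N)\to1$.
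\end{proof}

\begin{remark}[Continuous payments]
The envelopes in the proof of Theorem~\ref{th:factor} are discrete. Replace each atom $s$ by a time interval of length $\mu(\{s\})$, and each window by the union of the intervals of its atoms. This preserves $\Risk_0$, $\Risk(K)$, pure right-censoring and ordering, and it does not decrease $\eta$. The bounds in Theorem~\ref{th:constants} are therefore also sharp bounds on $\Risk_0/\Risk^*$ when $\mu$ is Lebesgue measure and $\rho$ varies over right-censored, ordered or arbitrary windows.
\end{remark}

\section{Exact minimax risk}\label{sec:exact}

We now determine $\Risk^*$ in two settings. In both, it suffices to reweight the observed payments.

\subsection{Arbitrary windows and a constant macro state}

Let $X\equiv i$. If the observed windows do not cover $(0,T]$, set $\hat\theta_{\rm bal}:=0$. Otherwise, their endpoints divide $(0,T]$ into left-open, right-closed cells $D_j$. Consider numbers $k_{pj}\ge0$ that vanish unless $D_j\subset I^p$ and satisfy $n^{-1}\sum_pk_{pj}=1$ for every $j$. Choose them to minimize
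\begin{equation}\label{eq:balance}
v:=\frac1n\sum_p\ell_p^2,\qquad \ell_p:=\sum_jk_{pj}\,\mu(D_j),
\end{equation}
taking the minimizer of least Euclidean norm. This is a load-balancing problem in the sense of \citet{Hajek1990}, with $\ell_p$ the total weight carried by policy $p$. Put
\[
\hat\theta_{\rm bal}:=\frac1n\sum_{p,j}k_{pj}\int_{D_j}\dd A^p.
\]

\begin{theorem}[Balanced weights are minimax]\label{th:bal}
Under Assumption~\ref{ass} with $X\equiv i$,
\[
\Risk^*=V(\mu)=\lim_{n\to\infty}\sup_{\Mod}n\,\E[(\hat\theta_{\rm bal}-\theta)^2].
\]
The estimator $\hat\theta_{\rm bal}$ uses neither the micro states nor knowledge of $\rho$.
\end{theorem}

\begin{proof}
Theorem~\ref{th:lower} gives $\Risk^*\ge V(\mu)$. Let $\Omega_n$ be the event that every $s\in(0,T]$ lies in at least $n\eta/2$ windows. The Dvoretzky--Kiefer--Wolfowitz inequality, applied to $L$ and to $R$, shows that $\Prob(\Omega_n^c)$ decays exponentially. Since $|\hat\theta_{\rm bal}-\theta|\le|\mu|$ always, we may restrict attention to $\Omega_n$.

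Given the windows, $\hat\theta_{\rm bal}-\theta$ is the average over $p$ of the variables $\sum_jk_{pj}\int_{D_j}(r^p-b)\,\dd\mu$. They are independent, centred and bounded by $\ell_p$. The conditional mean squared error is thus at most $v/n$.

Define $g\in\mathcal G$ by $g:=\min\{\ell_p:D_j\subset I^p\}$ on $D_j$. Then $g^*(I^p)\le\ell_p$. If $k_{pj}\mu(D_j)>0$, then $\ell_p=g$ on $D_j$, since otherwise moving a little weight to a policy with smaller load would decrease \eqref{eq:balance}. Hence $v=n^{-1}\sum_{p,j}\ell_pk_{pj}\mu(D_j)=\int g\,\dd\mu$. With $\rho_n$ the empirical law of the windows, it follows that
\[
v\le2\int g\,\dd\mu-\int(g^*)^2\,\dd\rho_n\le V(\mu)+\int(g^*)^2\,\dd(\rho-\rho_n).
\]
Because $n^{-1}\sum_p\ell_p=|\mu|$, we have $g\le2|\mu|/\eta$ on $\Omega_n$. Also, $g^*(I)^2>x$ exactly when $I$ meets $\{g^2>x\}$. Integrating over $x$ bounds the last term by $(2|\mu|/\eta)^2\Delta_n$, with $\Delta_n$ as in Lemma~\ref{lem:gc}. That lemma completes the proof.
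\end{proof}

\subsection{Right-censoring and an arbitrary macro process}

Let $L=0$, and let $F^{-1}$ be the quantile function of $R$. Fix an integer $m>1/\eta$. Put $t_0:=0$ and $t_j:=F^{-1}(j/m)$ for $1\le j\le m$, and let $d$ be the first index with $t_d=T$. Define
\[
\mathcal F_j:=\sigma(X(s):s<t_j),\qquad \Gamma_j:=\Gamma((0,t_j]),\qquad
\beta_j:=\begin{cases}1/m,&j<d,\\(m-d+1)/m,&j=d.\end{cases}
\]
Let $v_m$ be the value of the convex problem
\begin{equation}\label{eq:consume}
\text{minimize }\sum_{j=1}^d\beta_j\E[\ell_j^2]
\quad\text{subject to}\quad
C_j:=\sum_{k=1}^j\beta_k\ell_k\le\Gamma_j\ \ (j<d),\quad C_d=\Gamma_d,
\end{equation}
over square-integrable $\mathcal F_j$-measurable variables $\ell_j$. The constraint says that the weight of a payment cannot be given to policies censored before it falls due. Formally, \eqref{eq:consume} is consumption smoothing without borrowing, and \eqref{eq:euler} below is its usual Euler condition; see \citet{Deaton1991}.

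\begin{theorem}[Minimax risk under right-censoring]\label{th:rc}
Under Assumption~\ref{ass} with $L=0$, for every integer $m>1/\eta$,
\[
v_m\le\Risk^*\le\inf_K\Risk(K)\le\frac{m\eta}{m\eta-1}\,v_m,
\]
where the infimum is over weight processes. Hence $\Risk^*=\inf_K\Risk(K)=\lim_{m\to\infty}v_m$.
\end{theorem}

\begin{proof}
Write $R=F^{-1}(U)$, with $U$ uniform on $(0,1]$ and independent of the policy, and put $N:=\lceil mU\rceil$. Then $t_{N-1}\le R\le t_N$, $\Prob(N\wedge d=j)=\beta_j$ and $\beta_d\ge\eta$.

\emph{The minimizer.} The feasible set of \eqref{eq:consume} is a nonempty closed convex subset of a Hilbert space, so there is a unique minimizer. Put $C_0:=0$. Replacing $C_j$ by $\max_{0\le k\le j}C_k$ preserves feasibility and does not increase the absolute value of any increment. By uniqueness, $\ell_j\ge0$. The $\ell_j$ are then bounded, because $\Gamma_d$ is.

For $j<d$, let $\bar\ell_j:=\E[\ell_{j+1}\mid\mathcal F_j]$. If $C_j$ alone is varied in a bounded $\mathcal F_j$-measurable direction $\zeta$, the objective has derivative $2\E[\zeta(\ell_j-\bar\ell_j)]$. Every $\zeta\le0$ is a feasible direction, and so is $\zeta=\Gamma_j-C_j$. Therefore
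\begin{equation}\label{eq:euler}
\ell_j\le\bar\ell_j,\qquad(\bar\ell_j-\ell_j)(\Gamma_j-C_j)=0.
\end{equation}

\emph{Lower bound.} Given $X$, take independent signs $\eps_1,\chi_1,\ldots,\chi_{d-1}$, where $\eps_1$ is fair and $\chi_j$ has mean $\ell_j/\bar\ell_j$, read as $1$ if $\bar\ell_j=0$. Put $\eps_{j+1}:=\eps_j\chi_j$ and $\mathcal H_j:=\mathcal F_j\vee\sigma(\eps_1,\ldots,\eps_j)$. The conditional law of $(\eps_1,\ldots,\eps_j)$ given $X$ is $\mathcal F_j$-measurable, so $\E[\ell_{j+1}\mid\mathcal H_j]=\bar\ell_j$. It follows that $(\eps_j\ell_j)_j$ is an $(\mathcal H_j)$-martingale.

Let $S(s-):=\eps_j$ on $(t_{j-1},t_j]$, $S(T):=\eps_d$ and $H:=\eps_d\ell_d$. Both $S$ and $H$ have conditional mean zero given $X$. By \eqref{eq:euler}, almost surely $\eps_{j+1}\ne\eps_j$ only if $C_j=\Gamma_j$. Summation by parts thus gives
\[
\int S(s-)\,\Gamma(\dd s)-\sum_{j=1}^d\beta_j\eps_j\ell_j=\sum_{j=1}^{d-1}(\eps_j-\eps_{j+1})(\Gamma_j-C_j)=0.
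\]
By the martingale property, the constant $a$ of Proposition~\ref{prop:tilt} equals $v_m$. Let $\mathcal O$ be generated by $U$ and the events $E\cap\{N\wedge d=j\}$ with $E\in\mathcal H_j$. It contains the observation, since $R\le t_{N\wedge d}$. On $\{N\wedge d=j\}$ we have $\E[H\mid\mathcal O]=\eps_j\ell_j$. Hence $J=v_m$, and $\Risk^*\ge v_m$.

\emph{Upper bound.} For $1\le k,j\le d$, let $\alpha_{kj}$ be the fraction of the interval $(\Gamma_{k-1},\Gamma_k]$ that lies in $(C_{j-1},C_j]$. If the former interval is empty, put $\alpha_{kj}:=\1_{\{j=k\}}$. Since $C_j\le\Gamma_j$, we have $\alpha_{kj}=0$ for $j<k$. Thus $\alpha_{kj}$ is $\mathcal F_j$-measurable, and
\[
\sum_j\alpha_{kj}=1,\qquad\sum_k\alpha_{kj}(\Gamma_k-\Gamma_{k-1})=\beta_j\ell_j.
\]
Let $N':=(N-1)\wedge d$ and $\beta_j':=\Prob(N'=j)$. Then $\beta_j'=\beta_j$ for $1\le j<d$, and $\beta'_d=\beta_d-1/m>0$. Define
\[
K(s):=\frac{Y(s)}{w(s)}\sum_{j=1}^d\frac{\Prob(N'=j\mid R)}{\beta_j'}\,\alpha_{kj},\qquad s\in(t_{k-1},t_k].
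\]
Only indices with $j\ge k$ and $t_j\le R$ contribute. So $K$ depends only on $(R,X|_{[0,R)})$ and vanishes for $s>R$. It is bounded and satisfies \eqref{eq:weight}. By Jensen's inequality,
\[
\Risk(K)=\E\Big[\Big(\sum_{j=1}^d\Prob(N'=j\mid R)\frac{\beta_j\ell_j}{\beta'_j}\Big)^2\Big]
\le\sum_{j=1}^d\frac{\beta_j^2}{\beta_j'}\,\E[\ell_j^2]\le\frac{m\eta}{m\eta-1}\,v_m.\qedhere
\]
\end{proof}

\begin{remark}[Scope]
The weights in Theorem~\ref{th:rc} use the law of $(X,R)$. When delayed entry is combined with a nonconstant macro process, we have the bounds $\Risk_0/\kappa(\rho)\le\E[V(\Gamma)]\le\Risk^*\le\Risk_0$, but we do not determine $\Risk^*$ exactly. All comparisons are between worst cases. They do not bound the relative efficiency at an individual micro model, and the reweighted estimators need not be better at every model.
\end{remark}

\section{Numerical example: disability insurance}\label{sec:example}

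The disability example of \citet{BC2026} concerns ages $60$ to $70$. In our notation, $T=10$, $L=0$ and $R=\min(10,U)$, with $U$ uniform on $(3,15)$. Thus $\eta=5/12$, and Theorem~\ref{th:constants}(a) gives
\[
\vartheta\approx0.873,\qquad\kappa(\rho)\approx1.65.
\]
Under this censoring scheme, no estimator lowers the asymptotic worst-case mean squared error of the aggregate estimator by more than $40\%$, whatever the macro process and the envelope.

For exact risks, take $X\equiv i$ and let $\mu$ be Lebesgue measure. Then
\[
\Risk_0=2\int_0^{10}\frac{10-s}{q(s)}\,\dd s=219-120\log\frac{12}5\approx113.9.
\]
Since $R$ is stochastically larger than a uniform variable on $(0,10)$, every $g\in\mathcal G$ satisfies $\int g\,\dd s\le10\,\E[g^*(I)]\le10\|g^*\|$. Hence $\Phi(g,\mu)\le100$, with equality for $g\equiv10$, and Theorem~\ref{th:bal} gives $\Risk^*=100$. This is also the minimax risk without censoring, so balanced weights remove the entire worst-case cost of censoring.

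Now keep $X\equiv i$ and $\mu$, but change the windows. Follow each policy for all ten years with probability $0.1$, and otherwise for one of the $120$ months, chosen uniformly. Then $q\equiv0.1075$, and
\[
\Risk_0=\frac{0.1\cdot10^2+0.9/12^2}{0.1075^2}\approx866.
\]
The weight process $K(s)=10\cdot\1_{\{s\in I\}}/(R-L)$ has risk $100$, and the choice $g\equiv10$ shows that this is minimax. The gain, a factor of about $8.7$, is twice what any ordered scheme permits. To obtain it, the insurer only needs separate totals for the long and the short windows.

\appendix

\section{Maximal inequality and auxiliary results}\label{app}

Give each point of $\{1,\ldots,N\}$ a positive mass. In the first lemma, integrals and averages $\langle f\rangle_Q$ refer to this measure. A \emph{chain} is a list of nonempty integer intervals $Q_j=[a_j,b_j]$, $1\le j\le m$, in which both $a_j$ and $b_j$ are nondecreasing.

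\begin{lemma}[Maximal inequality for chains]\label{lem:golden}
For $f\ge0$ and any chain, let $u(x):=\max\{\langle f\rangle_{Q_j}:x\in Q_j\}$, with $\max\emptyset:=0$. Then
\[
\int u^2\le(2+\sqrt5)\int f^2.
\]
\end{lemma}

As in \citet{GMS1997}, we integrate an inequality for level sets. The smaller constant comes from the structure of an extremal chain.

\begin{proof}
By continuity, assume that $f>0$ and that distinct intervals have distinct averages. For this $f$, choose a chain that maximizes $\int u^2$ and, subject to that, has the fewest members. Write $g_j:=\langle f\rangle_{Q_j}$. The chain has three properties.

\smallskip
(i) \emph{Each $Q_j$ contains a point where $u=g_j$.} Otherwise $Q_j$ could be deleted.

\smallskip
(ii) \emph{If $k<j<l$ and $g_j<\min(g_k,g_l)$, then $Q_k\cap Q_l=\emptyset$.} Otherwise $Q_j\subset Q_k\cup Q_l$, contrary to (i).

\smallskip
(iii) \emph{If two consecutive members intersect, the one with the larger average is contained in the other.} By reflection, assume $g_j>g_{j+1}$, and suppose that $D:=Q_j\setminus Q_{j+1}$ is nonempty.

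If $\langle f\rangle_D>g_{j+1}$, replace $Q_{j+1}$ by $D\cup Q_{j+1}=[a_j,b_{j+1}]$. The result is a chain in which this member is larger and has a larger average. By (i), $\int u^2$ increases, which is impossible.

Otherwise $\langle f\rangle_D<g_j$, so $Q':=Q_j\cap Q_{j+1}=[a_{j+1},b_j]$ has average greater than $g_j$. An earlier member containing $b_j$ contains all of $Q_j$, so its average is below $g_j$ by (i). A later member with average above $g_j$ is disjoint from $Q_j$, by (ii) with middle index $j+1$. Hence $u(b_j)=g_j$. Inserting $Q'$ between $Q_j$ and $Q_{j+1}$ gives a chain and increases $u(b_j)$, which is again impossible. This proves (iii).

\smallskip
Call $j$ a \emph{peak} if $1<j<m$ and $g_j>\max(g_{j-1},g_{j+1})$. By (ii), a peak interval is disjoint from every member with a larger average. So $u=g_j$ on it, and the peak intervals are pairwise disjoint. Their union $P$ satisfies
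\begin{equation}\label{eq:peaks}
c:=\int_Pu^2=\int_Pfu\le\int_Pf^2.
\end{equation}

Fix $\lambda>0$ and let $\mathcal J:=\{j:g_j>\lambda\}$. For each $x$, the set $\{j\in\mathcal J:x\in Q_j\}$ consists of consecutive integers, by monotonicity of the endpoints and (ii). Therefore
\[
\1_{\{u>\lambda\}}=\sum_{j\in\mathcal J}\1_{Q_j}-\sum_{j:\ j,\,j+1\in\mathcal J}\1_{Q_j\cap Q_{j+1}}.
\]
By (iii), each nonempty intersection is the member with the larger average. So the right side equals $\sum_{j\in\mathcal J}c_j\1_{Q_j}$, where $c_j\ge-1$ at peaks and $c_j\ge0$ elsewhere. Multiplying by $f-\lambda$ and integrating gives
\[
\int_{\{u>\lambda\}}(f-\lambda)\ge-\int_P(u-\lambda)_+.
\]
Integration over $\lambda>0$ yields $\int(2fu-u^2)\ge-c$. By \eqref{eq:peaks}, this means that
\begin{equation}\label{eq:offpeak}
\int_{P^c}(2fu-u^2)\ge-2c.
\end{equation}

Let $\varphi:=(1+\sqrt5)/2$, so that $\varphi-1=1/\varphi$ and $\varphi^3=1+2\varphi=2+\sqrt5$. Pointwise,
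\[
u^2+\varphi(2fu-u^2)=\varphi^3f^2-(u-\varphi^2f)^2/\varphi\le\varphi^3f^2.
\]
Integrating over $P^c$ and using \eqref{eq:offpeak} and \eqref{eq:peaks}, we conclude that
\[
\int u^2\le\varphi^3\int_{P^c}f^2+(1+2\varphi)c\le\varphi^3\int f^2.\qedhere
\]
\end{proof}

The next lemma is the uniform law used for the balanced estimator.

\begin{lemma}[Uniform convergence of hitting probabilities]\label{lem:gc}
Let
\[
\Delta_n:=\sup_E\big|\rho_n(I\cap E\ne\emptyset)-\rho(I\cap E\ne\emptyset)\big|,
\]
where $E$ ranges over finite unions of intervals $(s,t]\subset(0,T]$. Then $\Delta_n\to0$ in outer expectation.
\end{lemma}

\begin{proof}
Fix $m$ and put $s_j:=jT/m$. A nonempty window either has length less than $T/m$ or belongs to one of the disjoint rectangles $\{s_{j-1}\le L<s_j\le R\}$, $1\le j\le m$. If $s_j\in E$, every window in the $j$th rectangle meets $E$. Otherwise, let $(a,b]$ be the component of $(0,T]\setminus E$ containing $s_j$. A window in the rectangle then avoids $E$ exactly when $L\ge a$ and $R\le b$, which defines another rectangle. Hence
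\[
\Delta_n\le2m\sup_{Q}|\rho_n(Q)-\rho(Q)|+(\rho_n+\rho)(0<R-L<T/m),
\]
where $Q$ ranges over rectangles in the $(L,R)$-plane. Take expectations, apply the bivariate Glivenko--Cantelli theorem, and let $m\to\infty$.
\end{proof}

Finally, we state the van Trees inequality \citep{GL1995} for the prior density $\delta^{-1}\cos^2(\pi\tau/(2\delta))$ on $[-\delta,\delta]$, whose Fisher information is $\pi^2/\delta^2$.

\begin{lemma}[Van Trees inequality]\label{lem:vt}
Let $\Prob_\tau$, $|\tau|\le\delta$, have density $1+\tau h$ with respect to $\Prob_0$, where $\E_0[h]=0$ and $\delta\|h\|_\infty<1$. Suppose that $\E_0[h^2/(1+\tau h)]\le J$ for all $|\tau|\le\delta$. Then, for every $a\in\mathbb R$ and every estimator $\hat\psi$ based on $n$ independent observations,
\[
\sup_{|\tau|\le\delta}\E_\tau[(\hat\psi-a\tau)^2]\ge\frac{a^2}{nJ+\pi^2/\delta^2}.
\]
\end{lemma}

\end{document}
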